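# Prediction Consistency of Blockwise Forward Iterative Regression and Shrinkage: The Role of the Visiting Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Ghosal (2015) studied prediction consistency of FIRST, a penalized forward selection method that reads every predictor before each update. We ask what happens when the predictors are stored in $M$ blocks and each update reads only one of them. In this article, we determine exactly how fast $M$ may grow if consistency is to hold over all designs. With the usual tuning and $\kappa$ of order $n/(\|\beta\|_1^2\log p)$, the condition is $M=o(\kappa)$ if the blocks are drawn at random, $M=o(\sqrt\kappa)$ if they are swept back and forth, and $M=\kappa^{o(1)}$ if they are swept cyclically.

**Keywords:** Block coordinate descent; Forward selection; High dimension; Matching pursuit; Penalization; Prediction consistency

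## 1 Introduction and Main Result

When a regression model has far more predictors than observations, a fit is often built one variable at a time. The simplest such method, known as matching pursuit or componentwise $L_2$-boosting, repeatedly regresses the residual on the predictor most correlated with it. Its prediction consistency over $\ell_1$-balls needs no condition on the correlations between predictors [Bühlmann and van de Geer (2011)]. The proof rests on an argument of DeVore and Temlyakov (1996), and the exact noiseless convergence exponent was found by Klusowski and Siegel (2025).

The forward iterative regression and shrinkage technique (FIRST) of Hwang *et al.* (2009) replaces each regression by a one-dimensional lasso. Luo and Ghosal (2015), who studied its prediction consistency, point out that working with one-dimensional problems eases the demands on memory and storage. However, every update still requires a pass through the whole design matrix. If the matrix is stored in $M$ blocks and only one fits in memory, it is natural to make the best update available in that block and move on. How many blocks can the procedure tolerate? We show that the answer depends sharply on the order in which they are visited.

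Several related questions have been studied. Lu and Mazumder (2020) analyze greedy search within a random block and bound the training loss, with constants depending on the design. Borodin and Kopecká (2022) study weak limits of greedy steps in several dictionaries, and Orlova (2023) compares a pair of dictionaries with their union. For cyclic projections onto $M$ subspaces, Borodin and Kopecká (2020) adapt the DeVore–Temlyakov argument and obtain a convergence exponent of order $M^{-3/2}$. In that linear problem the true exponent does not depend on $M$ [Reich and Zalas (2023)]. For coordinate descent on quadratics, the cyclic order can be polynomially slower than the random order [Sun and Ye (2021)], and sweeping back and forth does not remove the loss [Xiao *et al.* (2021)]. Greedy search within blocks behaves differently. The cyclic order has an exponent of exact order $1/\log M$, while reversing every second sweep makes the exponent independent of $M$.

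Let $Y=X\beta^0+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with columns $\psi_1,\dots,\psi_p$. The errors are i.i.d. with a law satisfying $Ee^{t\varepsilon_1}\le e^{t^2/2}$ for all $t$. Write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. For a given $B\ge1$, assume that
$$\sum_{i=1}^nX_{ij}=0,\quad \|\psi_j\|=1\ \text{ for all } j,\qquad \|\beta^0\|_1\le B,\qquad \|X\beta^0\|\le1. \tag{1}$$

Fix a partition $I_1,\dots,I_M$ of $\{1,\dots,p\}$ and tuning parameters $\lambda,\eta\ge0$, and put $\theta=(\eta+\lambda^2/4)^{1/2}$. Blockwise FIRST starts with zero coefficients and residual $r_0=Y$. At step $k=0,1,\dots$ it visits a block $m_k$ and does the following:

(i) Find $j\in I_{m_k}$ maximizing $|\langle r_k,\psi_j\rangle|$, taking the smallest index in case of ties. Call the maximum $d_k$.

(ii) If $d_k>\theta$, add $\operatorname{sign}(\langle r_k,\psi_j\rangle)(d_k-\lambda/2)$ to the $j$th coefficient. Otherwise change nothing.

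(iii) Let $r_{k+1}$ be the new residual.

The test in (ii) says that the update improves the loss by more than $\eta$. Thus $M=1$ gives FIRST, and $\lambda=0$ gives blockwise matching pursuit with an improvement threshold. An update of size $s$ lowers $\|r_k\|^2$ by at least $\theta s$, so for $\theta>0$ the coefficients converge to a limit $\hat\beta$.

We compare three orders. In the *random* order the $m_k$ are i.i.d. uniform and independent of $\varepsilon$. The *back-and-forth* order repeats $1,\dots,M,M,\dots,1$, and the *cyclic* order repeats $1,\dots,M$. We take the threshold above the noise level and define $\kappa$ by
$$\theta\ge12\sqrt{\log p/n},\qquad \kappa=(\theta B)^{-2}. \tag{2}$$
Let $\mathcal R$ be the supremum of $E\min\{1,\|X(\hat\beta-\beta^0)\|^2\}$ over all $X$ and $\beta^0$ satisfying (1). Uniform prediction consistency means that $\mathcal R\to0$, where all parameters may depend on $n$.

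**Theorem 1.** *Suppose that (2) holds, $n\ge10$, and each block contains at least $n$ predictors. Let*
$$\rho=\begin{cases}\min\{1,\,M/\kappa\}&\text{for the random order},\\ \min\{1,\,M^2/\kappa\}&\text{for the back-and-forth order},\\ \min\{1,\,\kappa^{-1/\log(2M)}\}&\text{for the cyclic order}.\end{cases}$$
*There are absolute constants $c,C>0$ such that $c\rho^{C}\le\mathcal R\le C\rho^{c}$. In particular, blockwise FIRST is uniformly prediction consistent if and only if, respectively,*
$$M/\kappa\to0,\qquad M^2/\kappa\to0,\qquad \log\kappa/\log(2M)\to\infty .$$

For example, let $B$ be bounded, $p$ polynomial in $n$, and $\theta$ of order $\sqrt{\log n/n}$. The three orders then tolerate $o(n/\log n)$, $o(\sqrt{n/\log n})$ and $n^{o(1)}$ blocks. With $n^{0.01}$ blocks, cyclic sweeps can be inconsistent, whereas back-and-forth sweeps are consistent for every design.

The upper bounds use the block sizes only through $p\ge n$. The lower bounds hold for each admissible error law and remain valid if the procedure is stopped earlier. Even for $M=1$, the theorem requires $\eta B^2\to0$. This is not among the assumptions of Luo and Ghosal (2015), but without it FIRST may make no update at all; see (11) below.

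## 2 Proof of the Result

Put $\tau=\lambda/2\le\theta$. For a fixed vector $v$ with $\|v\|\le1$, (2) gives
$$P(|\langle\varepsilon,v\rangle|>\theta/4)\le2e^{-n\theta^2/32}\le2p^{-4}. \tag{3}$$
Hence $\Omega=\{\max_j|\langle\varepsilon,\psi_j\rangle|\le\theta/4\}$ fails with probability at most $2p^{-3}\le\min\{1,1/\kappa\}\le\rho^{1/2}$.

Let $x_k=r_k-\varepsilon$ be the prediction error. Write $x_{k+1}=x_k-s_kg_k$, where $g_k$ is the selected predictor with the sign that makes $\langle r_k,g_k\rangle=d_k$, and $s_k=(d_k-\tau)1\{d_k>\theta\}$. Put $w_k=s_k+\theta$. Since $d_k\le w_k$, on $\Omega$ we have
$$|\langle x_k,\psi_j\rangle|\le2w_k,\qquad|\langle x_{k+1},\psi_j\rangle|\le2w_k\qquad(j\in I_{m_k}). \tag{4}$$
For any vector $z$,
$$\|x_k-z\|^2-\|x_{k+1}-z\|^2=s_k\big(d_k+\tau-2\langle\varepsilon+z,g_k\rangle\big).$$
As $d_k>\theta$ whenever $s_k>0$, it follows that on $\Omega$
$$s_k^2\le2(\|x_k\|^2-\|x_{k+1}\|^2), \tag{5}$$
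$$\|x_{k+1}-z\|\le\|x_k-z\|\quad\text{if }\max_j|\langle z,\psi_j\rangle|\le\theta/4. \tag{6}$$
This is the Fejér monotonicity familiar from relaxation methods [Motzkin and Schoenberg (1954)].

**Upper bounds.** Fix an error vector in $\Omega$. We reduce all three cases to the following lemma.

**Lemma 1.** *Let $a_t\in[0,1]$ be nonincreasing, and let $e_t\ge0$ satisfy $e_t^2\le4(a_t-a_{t+1})+\nu$ with $\nu>0$. For $b_0\ge1$ and an integer $K\ge4$, put $b_t=b_0+\sum_{u<t}e_u$ and $S_H=\sum_{H\le t<KH}e_t^2$. If*
$$a_{KH}\le10(S_H+b_H^2/H)\quad\text{for all integers }H\ge1, \tag{7}$$
*then $\lim a_t\le C(\nu b_0^2)^{c/\log K}$ for absolute constants $c,C>0$.*

*Proof.* Let $H_i=K^i\lceil b_0^2\rceil$, $q_i=b_{H_i}^2/H_i$ and $V_i=12a_{H_i}+q_i$. The Cauchy–Schwarz inequality gives $q_{i+1}\le q_i/2+2S_{H_i}$. Also $S_{H_i}\le4(a_{H_i}-a_{H_{i+1}})+\nu H_{i+1}$. Together with (7), these give
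$$V_i-V_{i+1}\ge S_{H_i}+q_i/2-3\nu H_{i+1},\qquad V_{i+1}\le242(S_{H_i}+q_i/2).$$
Thus $V_{i+1}\le\mu(V_i+3\nu H_{i+1})$ with $\mu=242/243$. Since $V_0\le13$, we get $V_i\le13\mu^i+8\nu b_0^2K^i$. If $\nu b_0^2<1$, take the largest $i$ with $K^i\le(\nu b_0^2)^{-1/2}$. Otherwise the claim is trivial. ∎

Since $b_{2H}\le b_H+\sqrt{HS_H}$, a sufficient condition for (7) is
$$a_{KH}\le4b_{2H}\sqrt{S_H/H}. \tag{8}$$

*Random order.* Take expectations over the order, and put $a_t=E\|x_t\|^2$, $e_t^2=Ew_t^2$, $\nu=2\theta^2$, $b_0=3\sqrt MB$ and $K=4$. The condition on $e_t$ follows from (5).

Let $s_{t,m}$ be the step size that would be used at time $t$ if block $m$ were drawn. The vector $x_t$ is a linear combination of predictors whose coefficients in block $m$ have $\ell_1$-norm at most
$$J_{t,m}=\|\beta^0_{I_m}\|_1+\frac1M\sum_{u<t}s_{u,m}+\sum_{u<t}s_{u,m}\Big(1\{m_u=m\}-\frac1M\Big).$$
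Measure the three terms in the norm $(ME\sum_mJ_m^2)^{1/2}$. The first has norm at most $\sqrt MB$, and the second at most $\sum_{u<t}e_u$. The third is a martingale, so its squared norm is at most $M\sum_uEs_u^2\le2M$. Hence $J_t$ has norm at most $b_t$.

By (4), $\|x_t\|^2\le2\sum_mJ_{t,m}(s_{t,m}+\theta)$, and therefore $a_t\le2b_te_t$. Choosing $t\in[H,2H)$ with $e_t\le\sqrt{S_H/H}$ proves (8). As $\nu b_0^2=18M/\kappa$, Lemma 1 gives the required bound.

*Deterministic orders.* Let sweep $t$ consist of the steps $tM\le k<(t+1)M$, and put
$$\Gamma(t,u)=\langle x_{tM},x_{uM}\rangle,\quad a_t=\Gamma(t,t),\quad e_t^2=\sum_{k\text{ in sweep }t}w_k^2,\quad\nu=2M\theta^2,\quad b_0=\sqrt MB.$$
The condition on $e_t$ again follows from (5), and now $\nu b_0^2=2M^2/\kappa$. Each predictor $\psi_j$ is inspected at some step $k$ of sweep $t$, so (4) gives $|\langle x_{tM},\psi_j\rangle|\le\sum_{tM\le l<k}s_l+2w_k\le2\sqrt Me_t$. Consequently
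$$|\Gamma(t,0)|\le2b_0e_t,\qquad|\Gamma(t,u+1)-\Gamma(t,u)|\le2Me_te_u. \tag{9}$$

The factor $M$ disappears when both arguments of $\Gamma$ move together. If $m_k=m_l$, then by (4) each of
$$\langle x_{k+1},x_{l+1}\rangle-\langle x_k,x_l\rangle=-s_k\langle g_k,x_{l+1}\rangle-s_l\langle x_k,g_l\rangle,$$
$$\langle x_{k+1},x_l\rangle-\langle x_k,x_{l+1}\rangle=-s_k\langle g_k,x_l\rangle+s_l\langle x_k,g_l\rangle$$
is at most $4w_kw_l$ in absolute value. Pair the steps of sweeps $t$ and $u$ that visit the same block. The first expression telescopes if the sweeps have the same direction, and the second if they have opposite directions. Thus
$$\begin{aligned}|\Gamma(t+1,u+1)-\Gamma(t,u)|&\le4e_te_u&&\text{(same direction)},\\ |\Gamma(t+1,u)-\Gamma(t,u+1)|&\le4e_te_u&&\text{(opposite directions)}.\end{aligned} \tag{10}$$
Estimates of the first kind occur in the ergodic theory of odd nonexpansive maps [Brézis and Browder (1976)].

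For the back-and-forth order, sweeps $u$ and $2t-1-u$ have opposite directions. Moving from $(t,t)$ to $(2t,0)$ by (10) gives
$$a_t\le2b_0e_{2t}+4\sum_{u<t}e_ue_{2t-1-u}.$$
Take $K=4$ and average over $t\in[H,2H)$. For fixed $u$, the indices $2t-1-u$ that occur are distinct and lie in $[H,4H)$, and the same holds for the indices $2t$. The Cauchy–Schwarz inequality gives (8), and Lemma 1 gives the required bound.

For the cyclic order and $h\le t$, move from $(t,t)$ to $(t,t-h)$ by (9), and then to $(h,0)$ by (10). This gives
$$a_t\le2Me_t\sum_{i=1}^he_{t-i}+4\sum_{u<t-h}e_ue_{u+h}+2b_0e_h.$$
Take $K=M+3$ and average over $h\in[H,2H)$ and $t\in[3H,KH)$. The first term averages to at most $2M\cdot2HS_H/(MH)=4S_H$. The part of the second term with $u\ge H$ is at most $4S_H$. Its remaining part and the last term together average to at most $4b_H\sqrt{S_H/H}$. Hence (7) holds. Lemma 1 gives the bound $C(2M^2/\kappa)^{c/\log(M+3)}$, which for $\kappa\ge1$ is at most $C'\kappa^{-c/(2\log(2M))}$. This proves all three upper bounds.

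**Lower bounds.** Any family of vectors spanning at most $n-1$ dimensions embeds isometrically into the centered vectors of $\mathbb R^n$, so we may construct designs in an abstract Hilbert space. We fill unused columns with copies of one unit vector orthogonal to the rest of the construction. On $\Omega$ these columns are never updated.

First let $a^2=\min\{1,\theta B/2\}$. Take the two predictors $(a/B,\pm\sqrt{1-a^2/B^2})$, each with true coefficient $B/2$. Their inner products with the signal $(a,0)$ are at most $\theta/2$, so no update occurs on $\Omega$. For every order, therefore,
$$\mathcal R\ge\tfrac14\min\{1,\kappa^{-1/2}\}. \tag{11}$$
This settles $M=1$, and we assume $M\ge2$ from now on.

In the main construction, a fraction of the error is handed down a chain of more and more slowly decaying components. It ends in a direction whose inner product with every predictor is below the threshold. As in Livshitz and Temlyakov (2003) and Klusowski and Siegel (2025), we build the predictors to fit a prescribed run, adding a new orthogonal direction at each step.

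**Lemma 2.** *For each $C_1$ there is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $L\ge1$. Suppose that*
$$T_1\ge1/\delta,\qquad T_{i+1}\ge2T_i\ \ (i<L),\qquad T_L=\delta^{2L+3}/\theta^2. \tag{12}$$
*Let $\sim$ be a reflexive relation on the nonnegative integers. For $i=1,\dots,L+1$, let $(y_i(k))_{k\ge0}$ be unit vectors in mutually orthogonal spaces $\mathcal H_i$, with $y_{L+1}$ constant in $k$, such that*
$$|\langle y_i(k),y_i(l)-y_i(l+1)\rangle|\le C_1\delta/T_i\qquad(k\sim l,\ 1\le i\le L), \tag{13}$$
$$|\langle y_i(k),y_i(l)\rangle|\le C_1e^{-|k-l|/T_{i-1}}\qquad(\text{all }k,l,\ 2\le i\le L). \tag{14}$$
*Put $N=\lceil T_L\log(2/\delta)\rceil$ and $z=\delta^{L+1}y_{L+1}$. Then, in a larger space, there are unit vectors $g_0,\dots,g_{N-1}$ and numbers $\bar s_k\ge20\theta$ such that $\bar x_0=\delta y_1(0)$ and $\bar x_{k+1}=\bar x_k-\bar s_kg_k$ satisfy, for $k,l<N$:*

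(a) *$\langle\bar x_k,g_k\rangle=\bar s_k+\tau$, and $|\langle\bar x_k,g_l\rangle|\le0.8\,\bar s_k$ if $k\sim l$ and $k\ne l$;*

(b) *the component of $\bar x_k$ in $\mathcal H_1$ is $\delta e^{-k/T_1}y_1(k)$;*

(c) *$\|\bar x_N-z\|\le\frac23\|z\|$ and $|\langle z,g_l\rangle|\le\theta/4$.*

*Proof.* Implied constants depend only on $C_1$. Set $T_{L+1}=\infty$, $\chi_1=1$, and $\chi_i(k)=\min\{1,k/T_{i-1}\}$ for $i\ge2$. Define
$$F_i(k)=\delta^ie^{-k/T_i},\quad A_i=\chi_iF_i,\quad\xi_k=\sum_{i=1}^{L+1}A_i(k)y_i(k),\quad v_k=\xi_k-\xi_{k+1}.$$
Let $u_i(k)=F_i(k)/\sqrt{T_i}$ and $U_k^2=\sum_iu_i(k)^2$, so that $U_{k+1}=(1+O(\delta))U_k$. For $k\le N$ we have $e^{-k/T_L}\ge\delta/3$, and hence $\theta\le3\sqrt\delta\,U_k$.

The component of $v_l$ in $\mathcal H_i$ is the sum of a decay term, a loading term and a motion term:
$$\begin{aligned}&\chi_i(l)\{F_i(l)-F_i(l+1)\}\,y_i(l+1)\\&\quad-F_i(l+1)\{\chi_i(l+1)-\chi_i(l)\}\,y_i(l+1)+A_i(l)\{y_i(l)-y_i(l+1)\}.\end{aligned}$$
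The decay term has norm at most $F_i(l)/T_i$. By (13) with $k=l$, the motion term has squared norm $O(\delta)u_i(l)^2$. The loading term has norm at most $\delta^i/T_{i-1}$, and it vanishes unless $i\ge2$ and $l<T_{i-1}$. In that range,
$$\delta^i/\sqrt{T_{i-1}}\le e\,\delta\,u_{i-1}(l). \tag{15}$$
It follows that $\|v_k\|^2=O(\delta)U_k^2$. We claim also that, for $k,l\le N$,
$$D_k:=\|\xi_k\|^2-\|\xi_{k+1}\|^2=(2+O(\delta))U_k^2,\qquad|\langle\xi_k,v_l\rangle|\le(1+O(\delta))U_kU_l\ \text{ if }k\sim l. \tag{16}$$

If $i=1$ or $k\ge T_{i-1}$, component $i$ contributes $(2+O(\delta))u_i(k)^2$ to $D_k$. Otherwise both its contribution and $u_i(k)^2$ are $O(\delta^{2i}/T_{i-1})$, which is $O(\delta^2)u_{i-1}(k)^2$ by (15). This proves the first claim.

For the second, take the inner product of each of the three terms with $A_i(k)y_i(k)$. The decay term gives at most $u_i(k)u_i(l)$ in absolute value, and the motion term gives $O(\delta)u_i(k)u_i(l)$ by (13). When the loading term is present, we have
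$$|\langle y_i(k),y_i(l+1)\rangle|=O(\delta^{-1})e^{-k/T_{i-1}}.$$
This follows from (14) if $i\le L$, and from $e^{-k/T_L}\ge\delta/3$ if $i=L+1$. By (15), the loading term thus gives $O(\delta)u_{i-1}(k)u_{i-1}(l)$. Summing over $i$ and applying the Cauchy–Schwarz inequality proves (16).

Now take new orthonormal vectors $\zeta_k$ and set $\bar x_k=\xi_k+\gamma_k\zeta_k$, with $\gamma_0=0$. Put
$$\bar s_k=\|\bar x_k-\bar x_{k+1}\|=(\|v_k\|^2+\gamma_k^2+\gamma_{k+1}^2)^{1/2},\qquad g_k=(\bar x_k-\bar x_{k+1})/\bar s_k.$$
The equality in (a) is equivalent to $\|\bar x_k\|^2-\|\bar x_{k+1}\|^2=\bar s_k^2+2\tau\bar s_k$, that is, to
$$2\gamma_{k+1}^2+2\tau\bar s_k=D_k-\|v_k\|^2.$$
The right side is $(2+O(\delta))U_k^2$. If $\gamma_k,\gamma_{k+1}\in[0,2U_k]$, then $\tau\bar s_k=O(\sqrt\delta)U_k^2$. Given $\gamma_k\in[0,2U_k]$, the intermediate value theorem therefore provides a solution $\gamma_{k+1}=(1+O(\sqrt\delta))U_k\le2U_{k+1}$, and the recursion continues. We obtain
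$$\bar s_0=(1+O(\sqrt\delta))U_0,\qquad\bar s_k=(\sqrt2+O(\sqrt\delta))U_k\quad(k\ge1).$$
In particular, $\bar s_k\ge20\theta$ for small $\delta$.

If $k\sim l$ and $l\notin\{k-1,k\}$, then (16) gives
$$|\langle\bar x_k,g_l\rangle|=|\langle\xi_k,v_l\rangle|/\bar s_l\le(2^{-1/2}+O(\sqrt\delta))\,\bar s_k.$$
Also $\langle\bar x_k,g_{k-1}\rangle=\tau$. This proves (a), and (b) holds by construction.

For (c), note that $A_{L+1}(N)=\delta^{L+1}$. For $i\le L$ we have $T_L/T_i\ge L-i+1$, so $F_i(N)\le\delta^{L+1}2^{-(L-i+1)}$. Hence $\|\xi_N-z\|^2\le\|z\|^2/3$ and $\gamma_N^2=O(\delta)\|z\|^2$, which gives the first assertion. Finally, $\langle z,g_l\rangle=0$ unless $l<T_L$. In that case (15) gives $|\langle z,g_l\rangle|\le\delta^{2L+2}/(T_L\bar s_l)=O(\sqrt\delta)\,\theta$. ∎

In our applications $C_1$ is an absolute constant, and we decrease $\delta_0$ when necessary. Note that
$$N\le2\delta\log(2/\delta)\,\|z\|^2/\theta^2\le\theta^{-2}\le n/144. \tag{17}$$
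The designs below therefore fit into $n-1$ dimensions and into blocks of size $n$.

*A design for the deterministic orders.* Let $k\sim l$ mean $m_k=m_l$. Take $\mathcal H_1=\mathbb R^2$ and
$$y_1(k)=(\cos\phi_{m_k},\sin\phi_{m_k}),\qquad\phi_m=\frac{\min\{m-1,M+1-m\}}{B\lfloor M/2\rfloor}.$$
In both orders, consecutive angles differ by at most $3/(BM)$. Since $y_1(k)=y_1(l)$ for $k\sim l$, condition (13) holds for $i=1$ provided that
$$T_1\le\delta B^2M^2. \tag{18}$$

Suppose that the remaining hypotheses of Lemma 2 hold, and place $g_k$ in block $m_k$. Place $\psi'=(0,1)$ in block 1 and $\psi''=(-\sin(1/B),\cos(1/B))$ in block $\lfloor M/2\rfloor+1$. The signal $\bar x_0=(\delta,0)$ is a combination of $\psi'$ and $\psi''$ with $\ell_1$-norm at most $2\delta/\sin(1/B)\le4\delta B$, so (1) holds. By (b), each of these two predictors is orthogonal to $\bar x_k$ whenever its block is visited.

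To account for the noise, put $\varepsilon^{(0)}=\varepsilon$ and let $\varepsilon^{(k+1)}$ be the projection of $\varepsilon^{(k)}$ onto the orthogonal complement of $g_k$. These projections are nonrandom contractions. By (3), with probability at least $1-2p^{-2}$,
$$|\langle\varepsilon^{(k)},\psi_j\rangle|\le\theta/4\quad\text{for all }k\le N\text{ and all }j. \tag{19}$$
On this event, $r_k=\bar x_k+\varepsilon^{(k)}$ for all $k\le N$. Indeed, if this holds at step $k<N$, then (a) and $\bar s_k\ge20\theta$ force the selection of $g_k$, with step size $\bar s_k+\langle\varepsilon^{(k)},g_k\rangle$.

Let $\Pi$ be the projection onto the span of the $g_k$. Then $\|\varepsilon^{(N)}-\varepsilon\|\le2\|\Pi\varepsilon\|$ and $E\|\Pi\varepsilon\|^2\le N/n$. By (17) and Markov's inequality, $\|\varepsilon^{(N)}-\varepsilon\|\le\|z\|/6$ except with probability at most $2\delta\log(2/\delta)$.

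On both events, $\|x_N-z\|\le\frac56\|z\|$. By (c) and (6), this inequality persists at all later steps, so the limiting error has norm at least $\|z\|/6$. Hence
$$\mathcal R\ge\delta^{2L+2}/72. \tag{20}$$

*Back-and-forth order.* Take $L=1$, $\delta=\delta_0\rho^{1/4}$ and $T_1=\delta^5\kappa B^2$. Condition (18) holds because $\delta^4\le M^2/\kappa$. If $\kappa\delta^6\ge1$, then (12) holds and (20) gives $\mathcal R\ge c\rho$. Otherwise (11) gives $\mathcal R\ge\delta^3/4\ge c\rho$.

*Cyclic order.* Take $\delta=\delta_0$ and $M'=\min\{M,\lfloor\kappa^{1/4}\rfloor\}$. If $M'<\delta^{-8}$, then $M$ or $\kappa$ is bounded by an absolute constant, and (11) suffices. Otherwise use only the first $M'$ blocks. Visits to the others change nothing on $\Omega$, so the preceding design applies with $M'$ in place of $M$.

Put $\Lambda=\delta^4\kappa/M'^2\ge M'$ and
$$L=1+\Big\lceil\frac{\log\Lambda}{\log M'}\Big\rceil,\qquad Q=\delta^2\Lambda^{1/(L-1)},\qquad T_i=\delta B^2M'^2Q^{i-1}.$$
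Then $2\le\delta^2\sqrt{M'}\le Q\le\delta^2M'$, and (12) and (18) hold.

It remains to construct $y_i$ for $2\le i\le L$. We need a correlation function that decays on the scale $W=T_{i-1}\ge\delta M'^2$ but is almost flat at every multiple of $M'$. Let $\omega=2\pi/M'$ and $\alpha=1/(\omega W)\le1$, and let $Z$ be standard normal. Writing $t=h/W$, define
$$\begin{aligned}(1+\alpha)R(h)&=E\cos(tZ)+\tfrac\alpha2E\{(1-Z)^2\cos(\omega h+tZ)\}\\&=e^{-t^2/2}\{1+\alpha t\sin\omega h+\alpha(1-t^2/2)\cos\omega h\}.\end{aligned}$$
The first expression shows that $R$ is positive definite, $R(0)=1$ and $|R''|\le C\omega/W$. There are therefore unit vectors with $\langle y_i(k),y_i(l)\rangle=R(l-k)$. The second expression gives (14).

At a multiple of $M'$, the derivative of $e^{-t^2/2}$ with respect to $h$ cancels that of $\alpha te^{-t^2/2}\sin\omega h$, because $\alpha\omega=1/W$. Thus $|R'(h)|\le C\alpha/W$ at such points, and
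$$|R(h)-R(h+1)|\le C\Big(\frac{M'}{W^2}+\frac1{WM'}\Big)\le\frac{2C}{\delta WM'}\le\frac{2C\delta}{T_i}.$$
This is (13). Since $L\le\log\kappa/\log M'\le5+2\log\kappa/\log(2M)$, the bound (20) gives $\mathcal R\ge c\rho^C$.

*Random order.* Take $L=1$, $\delta=\delta_0\rho^{1/4}$ and $T_1=\delta^5\kappa B^2$. By (11) we may again assume $\kappa\delta^6\ge1$, so that $\theta\le\delta^3/B$. Apply Lemma 2 with $y_1\equiv(1,0)$ and $k\sim l$ for all $k,l$. Put a copy of every $g_k$ in each of the blocks $2,\dots,M$.

In block 1 put $\psi'$, $\psi''$ and $\lfloor B^2\rfloor\le n/144$ auxiliary orthonormal predictors, orthogonal to everything else. Let the signal be $\bar x_0$ plus $1/(2B)$ times the sum of the auxiliary predictors. Condition (1) still holds.

Work on the event (19), and suppose that the residual equals $\bar x_k+\varepsilon^{(k)}$ plus a combination of auxiliary predictors, with $k<N$. A visit to any block other than block 1 advances $k$ by one, as before. In block 1, an unused auxiliary predictor has inner product at least $1/(2B)-\theta/4>\theta$ with the residual. A used one has inner product $\tau$, and $\psi'$ and $\psi''$ have absolute inner products at most $\delta/B+\theta/4$. Hence a visit to block 1 updates an unused auxiliary predictor as long as one remains.

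The run therefore reaches $k=N$ unless block 1 is drawn more than $\lfloor B^2\rfloor$ times before the $N$th draw of the other blocks. By Markov's inequality, (17) and $\delta^4\le M/\kappa$, this has probability at most
$$\frac{N}{(M-1)\lfloor B^2\rfloor}\le\frac{4N}{MB^2}\le8\delta\log(2/\delta).$$

Inequality (6) also holds for the component of the error orthogonal to the auxiliary predictors, since every update lies either in their span or in its orthogonal complement. The argument for (20) applies to that component and gives $\mathcal R\ge\delta^4/72\ge c\rho$. This proves Theorem 1. ∎
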